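\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage,dsfont,cite}
\def\d{\textnormal{d}}
\def\Tmin{T_{\rm min}}
\def\Tmax{T_{\rm max}}
\def\R{\mathbb{R}}
\def\one{\mathds{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}

\begin{document}

\title{The price of positivity in the $L_1/\ell_1$-to-$L_1/\ell_1$ interval observation of linear systems with impulses and switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
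Interval observers are usually designed so that the observation errors obey positive dynamics, after a change of variables if needed. The cost of this principle is quantified for $n$-dimensional linear systems with impulses and switchings under a minimum or range dwell-time. The observers are linear, and their coefficients may depend on all the past impulse times and modes. Their hybrid $L_1/\ell_1$-gain is compared with that of the tightest interval around the same Luenberger estimate, whose gains from the disturbances and from the state are assumed finite. For changes of variables with $m$ generators, where $m=n$ is the invertible case, the best ratio that can be guaranteed for all systems is
$$\exp\Theta\left(n\,\frac{(\ln\ln\nu)^2}{\ln\nu}\right),\qquad \nu=16m/n,$$
for large $n$ and $n\le m\le n^{cn}$, with $c>0$ an absolute constant. Positive error dynamics of any form and of polynomial order lose a factor $\exp\Omega(n/\ln n)$ in the worst case. Both lower bounds use exponentially stable systems that switch among finitely many jump maps. If positivity of the error dynamics is given up, $O(n\ln n)$ signal-driven states always suffice to lose only a factor $O(n^3\ln n)$.
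\end{abstract}

\section{Introduction}

An interval observer \cite{Gouze:00} returns guaranteed lower and upper bounds on the state of a disturbed system. The guarantee is normally obtained by making the gaps between the state and its bounds follow a positive system. Since the observer gains alone can rarely achieve this, much work has gone into changes of variables, constant or time-varying, and into positive representations of higher order \cite{Mazenc:11,Raissi:12,Thabet:14,Cacace:15}. Non-square transformations are now available for detectable time-invariant systems \cite{Nonsquare:25} and for uniformly observable time-varying systems \cite{Dinh:24}. These results give existence and stability, but they do not compare the width of the interval with the smallest possible one. The tightest interval was described by Bako and Andrieu \cite{Bako:18,Bako:19}, and it has no finite-dimensional realization in general.

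For impulsive and switched systems under dwell-time constraints, Briat \cite{Briat:18}, following \cite{Briat:17}, measures the width through a hybrid $L_1/\ell_1$-gain and gives convex sufficient design conditions in the original coordinates. That paper points out that its observer may fail to exist, and proposes changes of variables and richer structures as remedies. We ask how far these remedies can go: how much gain must be sacrificed to obtain positive error dynamics of a given order?

We call \emph{loss} the ratio between the gain of an observer and that of the tightest interval around the same Luenberger estimate. The latter is assumed to have finite gains from the disturbances and from the state. All observers are linear in the signals, with coefficients that may depend causally on the impulse times and modes. Three results are obtained.
\begin{enumerate}[(a)]
\item For changes of variables with $m$ generators, the logarithm of the optimal worst-case loss is determined up to absolute constants when $n$ is large and $n\le m\le n^{cn}$ (Theorem \ref{th:law}). An invertible change of variables always achieves the loss $15^n$, whatever the dwell-times and time constants, and an exponential loss cannot be avoided. A loss bounded independently of $n$ takes $n^{\Theta(n)}$ generators.
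\item No other form of positive error dynamics removes the obstruction. At polynomial order, the worst-case loss is $\exp\Omega(n/\ln n)$ (Theorem \ref{th:positive}).
\item The obstruction is due to positivity. Without it, $O(n\ln n)$ signal-driven states give the loss $O(n^3\ln n)$ (Theorem \ref{th:free}). The coefficients of this observer are computed from the whole past of the impulse times and modes, a freedom which the lower bounds also allow.
\end{enumerate}
The upper bounds apply to impulsive systems, to switched systems and to their combination. The lower bounds use systems with several jump maps, whose number depends on $n$ and $m$.

The phenomenon is related to the wrapping effect of validated numerics, which is mitigated by propagating a flag of subspaces \cite{Lohner:87} or by using zonotopes of high order \cite{Kuhn:98}; see also \cite{Revol:22}. The overestimation bound of \cite{Kuhn:98} depends on the number of steps. Convex hulls of data streams can be approximated with a memory independent of the length of the stream \cite{Chan:06}; see \cite{Woodruff:22} for high dimensions. An accurate hull does not bound an $L_1$-gain, however, since each disturbance has to be followed through all the later updates. Our constructions borrow the propagated flag from \cite{Lohner:87}, doubling and recursion on the dimension from \cite{Chan:06}, merging by rank from the union-find algorithm, and buckets from smooth histograms \cite{Braverman:07}. The sharp lower bound uses Macbeath regions, a classical tool in polytope approximation \cite{Barany:88}.

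\noindent\textbf{Notations.} Absolute values of matrices and inequalities between them are entrywise. The matrix $P^\sharp$ is obtained from $P$ by taking the absolute values of the off-diagonal entries. The standard basis vectors are $b_1,b_2,\ldots$, and $\one$ is their sum. Convex bodies are symmetric about the origin. The gauge and the support function of $K$ are $\|\cdot\|_K$ and $h_K$, and $\vol K$ is its volume in its linear span. The \emph{hull} of vectors $v_l$ is $\conv\{\pm v_l\}$. The Euclidean unit ball of $\R^N$ is $\mathbb{B}^N$.

\noindent\textbf{Outline.} Section \ref{sec:prel} sets up the problem. The changes of variables are constructed in Section \ref{sec:upper}, and the lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:free} treats observers without positive error dynamics.

\section{Preliminaries on interval observers and convex bodies}\label{sec:prel}

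\subsection{The system and its reference gain}

We consider plants with finitely many modes,
\begin{equation}\label{eq:plant}
\begin{array}{rclrcl}
\dot x&=&\tilde A_{\sigma_k}x+\tilde E_{c,\sigma_k}w_c,& y_c&=&C_{c,\sigma_k}x+F_{c,\sigma_k}w_c,\quad t\in(t_k,t_{k+1}],\\
x(t_k^+)&=&\tilde J_{\sigma_k}x(t_k)+\tilde E_{d,\sigma_k}w_d(k),& y_d(k)&=&C_{d,\sigma_k}x(t_k)+F_{d,\sigma_k}w_d(k),
\end{array}
\end{equation}
where $x\in\R^n$ and there is no jump at $t_0=0$. A \emph{schedule} is any sequence $(t_k,\sigma_k)$ with $\Tmin\le t_{k+1}-t_k\le\Tmax$, where $0<\Tmin\le\Tmax\le\infty$. The pair $(t_k,\sigma_k)$ is disclosed when the $k$th jump occurs. A quantity is \emph{causal} if it is a function of time and of the part of the schedule disclosed so far. The disturbances and the initial state lie in known intervals $[w_c^-,w_c^+]$, $[w_d^-,w_d^+]$ and $[x_0^-,x_0^+]$, with half-widths $\delta_c(t)$, $\delta_d(k)$ and $\delta_0$.

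Let $\hat x$ be a Luenberger estimate driven by the midpoints of these intervals. Its gains $L_c,L_d$ are causal, and $L_c$ is uniformly continuous on each flow interval. No sign condition is imposed on them. The error $e=x-\hat x$ satisfies
\begin{equation}\label{eq:error}
\dot e=Ae+E_c\tilde w_c,\qquad e(t_k^+)=Je(t_k)+E_d\tilde w_d(k),\qquad |\tilde w_c|\le\delta_c,\quad |\tilde w_d|\le\delta_d,
\end{equation}
with the causal matrices $A=\tilde A-L_cC_c$, $E_c=\tilde E_c-L_cF_c$, $J=\tilde J-L_dC_d$ and $E_d=\tilde E_d-L_dF_d$. We write $\Phi(t,s)$ for the transition matrix from $s^+$ to $t$, jumps included.

Fix weights $M_c,M_d\ge0$. For an observer that produces bounds $x^-\le x\le x^+$, put $\rho=(x^+-x^-)/2$. Its \emph{hybrid $L_1/\ell_1$-gain} is the infimum of the numbers $\Gamma$ such that, for some $\Gamma_0$,
\begin{equation}
\int_0^\infty\one^TM_c\rho(t)\,\d t+\sum_{k\ge1}\one^TM_d\rho(t_k)\le\Gamma\left(\|\delta_c\|_{L_1}+\|\delta_d\|_{\ell_1}\right)+\Gamma_0\|\delta_0\|_1
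\end{equation}
for all schedules and signals. The tightest interval around $\hat x$ that is valid for all admissible disturbances has the half-width
\begin{equation}\label{eq:tight}
|\Phi(t,0)|\delta_0+\int_0^t|\Phi(t,s)E_c(s)|\delta_c(s)\,\d s+\sum_{0<t_k<t}|\Phi(t,t_k)E_d|\delta_d(k);
\end{equation}
see \cite{Bako:18,Bako:19}. Along a schedule, define
\begin{equation}
V_s(v)=\int_s^\infty\one^TM_c|\Phi(t,s)v|\,\d t+\sum_{t_k>s}\one^TM_d|\Phi(t_k,s)v|.
\end{equation}
Let $\gamma$ be the supremum of $V_s(v)$ over all schedules, all $s$, and all columns $v$ of $E_c(s^+)$ or, at an impulse time, of $E_d$. Let $\beta$ be the same supremum for $v\in\{b_1,\ldots,b_n\}$.

\begin{assumption}\label{ass}
We have $0<\gamma<\infty$ and $\beta<\infty$.
\end{assumption}

Both numbers are finite if \eqref{eq:error} is uniformly exponentially stable with bounded input matrices. Under the assumption, $V_s$ is a seminorm that does not increase along free motions. By Tonelli's theorem and Fatou's lemma, $\gamma$ is the gain of \eqref{eq:tight}. The \emph{loss} of an observer is its gain divided by $\gamma$.

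\subsection{Classes of interval observers}

\begin{define}\label{def:pos}
An interval observer is \emph{positive of order $m$} if $x^+-x$ and $x-x^-$ are outputs of an internally positive linear system with $m$ states and causal coefficients, driven by $w^+-w$ and $w-w^-$ and initialized linearly from $x_0^+-x_0$ and $x_0-x_0^-$. Internal positivity means that the flow matrix is Metzler and all the other matrices are nonnegative.
\end{define}

\begin{define}\label{def:zon}
A \emph{change of variables with $m$ generators} consists of a causal, locally finite set of \emph{events} containing the impulse times, and of causal matrices $X\in\R^{n\times m}$, $P_c,Q_c,P_d,Q_d,Q_0$ such that $X(0^+)Q_0=I$ and
\begin{equation}\label{eq:intertwine}
\begin{array}{lll}
\dot X=AX-XP_c,& E_c=XQ_c&\textnormal{between events},\\
JX(s)=X(s^+)P_d,& E_d=X(s^+)Q_d&\textnormal{at an event }s>0.
\end{array}
\end{equation}
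Here $P_c,Q_c$ are locally integrable, and $J=I$, $E_d=0$, $Q_d=0$ at events that are not impulses. The associated \emph{zonotopic observer} is
\begin{equation}\label{eq:zon}
\dot r=P_c^\sharp r+|Q_c|\delta_c,\quad r(s^+)=|P_d|r(s)+|Q_d|\delta_d,\quad r(0^+)=|Q_0|\delta_0,\quad x^\pm=\hat x\pm|X|r.
\end{equation}
\end{define}

The generators are the columns of $X$. By \eqref{eq:intertwine}, $e=X\xi$, where $\xi$ solves the system with matrices $P_c,Q_c,P_d,Q_d$. Splitting the matrices into positive and negative parts shows that $(r-\xi,r+\xi)$ obeys a positive system. So \eqref{eq:zon} is a positive interval observer of order $2m$. The observer of \cite{Briat:18} corresponds to $X=I$, and invertible changes of variables correspond to $m=n$.

\begin{problem}
For $m\ge n$, determine
$$\Lambda(n,m)=\sup\ \inf\ \{\textnormal{loss of a zonotopic observer with $m$ generators}\},$$
where the infimum is over the observers and the supremum is over all plants of dimension $n$, dwell-time ranges, gains and weights that satisfy Assumption \ref{ass}.
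\end{problem}

Adding zero columns shows that $\Lambda(n,m)$ is nonincreasing in $m$.

\subsection{Volume inequalities}

\begin{proposition}\label{prop:vol}
Let $K\subset\R^N$ be a convex body, $K|G$ its orthogonal projection on a subspace $G$, and $\theta$ a uniformly distributed unit vector. Then
\begin{enumerate}[(a)]
\item $\vol K\le\vol(K|G)\vol(K\cap G^\perp)\le2^N\vol K$;
\item $\mathbb{E}\,h_K(\theta)^{-N}\le\vol\mathbb{B}^N/\vol K$;
\item $\mathbb{E}\,h_K(\theta)\ge\sqrt{N/(2\pi\mathrm{e})}\,(\vol K)^{1/N}$;
\item $\vol\conv(K,\pm v)\ge\|v\|_K\vol(K)/N$ for every $v$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement (a) combines Brunn's theorem and the Rogers--Shephard inequality \cite{Rogers:58}. Statement (b) is the Blaschke--Santal\'o inequality in polar coordinates \cite{Schneider:14}. It implies (c) by Jensen's inequality and $\vol\mathbb{B}^N\le(2\pi\mathrm{e}/N)^{N/2}$. For (d), take $f\ne0$ with $|\langle f,\cdot\rangle|\le1$ on $K$ and $\langle f,v\rangle=\|v\|_K$, and put $\omega=\vol(K\cap f^\perp)$. Brunn's theorem gives $\vol K\le2\omega/\|f\|_2$. The double cone over $K\cap f^\perp$ with apexes $\pm v$ has volume $2\omega\|v\|_K/(N\|f\|_2)$.
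\end{proof}

\section{$L_1/\ell_1$-to-$L_1/\ell_1$ interval observation by changes of variables}\label{sec:upper}

\subsection{Proposed interval observer}\label{sec:events}

\noindent\textbf{Events.} Fix $\eta\in(0,1]$. The first event is $0$. At an event $s$, the \emph{offered vectors} are the columns of $E_c(s^+)$, of $(\gamma/\beta)I$ and, if $s$ is an impulse time, of $E_d$. They all satisfy $V_s\le\gamma$. For $t>s$, define $\Delta(t)$ by
\begin{equation}\label{eq:sample}
E_c(t)=\Phi(t,s)\left[E_c(s^+)+(\gamma/\beta)\Delta(t)\right].
\end{equation}
The next event is the next impulse time or the first time at which a column of $\Delta$ has $\ell_1$-norm $\eta$, whichever comes first. By uniform continuity, events do not accumulate. From now on, every vector and every set is understood to be carried to the current time by the free dynamics. Thus each column of $E_c(t)$ is a combination of the last offered vectors, with coefficients of $\ell_1$-norm at most $1+\eta$.

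\noindent\textbf{Masses.} We take $P_c=0$. At an event, the generators and the offered vectors undergo finitely many substitutions $v=\sum_l\alpha_lv_l$, until only the new generators remain. Composing the substitutions gives $P_d$ and the coordinates of the offered vectors. These coordinates give $Q_d$, $Q_0$ and, through \eqref{eq:sample}, $Q_c$.

To estimate the gain, we attach a mass to each vector and let a substitution hand $|\alpha_l|$ times the mass of $v$ to $v_l$. By the triangle inequality, the masses dominate the radii in \eqref{eq:zon}. A unit mass on a generator $g$ produces the output $\one^TM_c|g|$ during flows and $\one^TM_d|g|$ at impulses. Its \emph{cost} is the total output produced by it and by all the masses that descend from it. A mass injected between events costs no more than if it had been injected at the previous event. Consequently,
\begin{equation}\label{eq:cost}
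\textnormal{gain}\le(1+\eta)\,c_*,
\end{equation}
where $c_*$ is any bound on the cost of a unit mass placed on an offered vector, and one can take $\Gamma_0=c_*\beta/\gamma$. The recursive estimates below are made along a fixed schedule and on a finite horizon, where all suprema are finite. The resulting bounds depend on neither.

\noindent\textbf{Levels.} Fix $1\le d\le n$ and $B=\lceil n/d\rceil$. We maintain subspaces
$$\R^n=S_1\supset S_2\supset\cdots\supset S_{B+1}=\{0\}$$
of constant dimensions, with $\dim(S_i/S_{i+1})\le d$. They follow the flow. At a jump, we choose the new subspaces from the smallest upward so that $JS_i\subset S_i^{\rm new}$, which is possible for singular $J$ as well.

Each generator belongs to a level $i$ and lies in $S_i$. At an event, the levels are processed in increasing order. Level 1 receives the offered vectors one at a time. Each level stores some of the vectors it receives, and eliminates received or stored vectors by substitutions
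\begin{equation}\label{eq:sub}
v=\sum_l\alpha_lg_l+v',\qquad\sum_l|\alpha_l|\le2,\qquad v'\in S_{i+1},
\end{equation}
where the $g_l$ are stored at that level. The remainder $v'$ is received by the next level. The decisions of level $i$ use only the images under the quotient map $\pi:S_i\to S_i/S_{i+1}$. A \emph{deposit} is an arrival of mass on a generator, including the arrival that occurs when a received vector is stored.

\begin{lemma}\label{lem:cascade}
Suppose that a unit mass received by a level causes, over the whole future, deposits of total mass at most $\tau$ on the generators of that level. Then, with $\eta=1$, the loss is at most $(3+3\tau)^B$.
\end{lemma}
\begin{proof}
By \eqref{eq:sub} and induction, the vectors received or stored by level $i$ satisfy $V\le3^{i-1}\gamma$. A unit deposit on such a generator therefore produces an output of at most $3^{i-1}\gamma$ before the generator is eliminated. A unit mass received by a level sends a total mass of at most $1+\tau$ to the next one. Its cost at level 1 is thus at most
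$$\tau\gamma\sum_{i=1}^B(3+3\tau)^{i-1}\le\tfrac13(3+3\tau)^B\gamma,$$
and \eqref{eq:cost} applies.
\end{proof}

\subsection{Invertible changes of variables}

\begin{theorem}\label{th:square}
Under Assumption \ref{ass}, there is a causal invertible change of variables whose observer has loss at most $15^n$.
\end{theorem}
\begin{proof}
Take $d=1$. Each level stores one vector $g$, initially zero. Suppose that it receives $v$. If $|\pi v|\le2|\pi g|$, substitute $v=\alpha g+v'$ with $\pi v=\alpha\pi g$ and $|\alpha|\le2$. Otherwise, store $v$ and substitute $g=\alpha v+v'$ with $\pi g=\alpha\pi v$, so that $|\alpha|<1/2$. The first deposit is at most 2, and each later one is at most half of the previous one. Lemma \ref{lem:cascade} applies with $\tau=4$. The matrix $X$ is invertible because the columns of $(\gamma/\beta)I$ are in its range after each event.
\end{proof}

\subsection{Redundant changes of variables}

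For general $d$, fix an integer $H\ge16d^2$ and put $\eps=H^{-2}$. Each stored vector has an integer \emph{height}. Let $\|\cdot\|$ be the gauge of the hull of the images $\pi g$ of the vectors currently stored at the level. A received vector is stored with height 0. The following rules are then applied until neither is applicable, always with priority to the first.
\begin{enumerate}
\item[(R1)] If $g$ is lower than $g'$ and $\|\pi g-\pi g'\|\le\eps$, merge $g$ into $g'$.
\item[(R2)] If two stored vectors $g,g'$ have the same height and $\|\pi g-\pi g'\|\le\eps/(4d)$, merge $g$ into $g'$ and raise the height of $g'$ by one. We call this a \emph{promotion}.
\end{enumerate}
To merge, write $\pi g-\pi g'$ as a combination of stored images with coefficients of $\ell_1$-norm at most $\eps$, and solve for $\pi g$. This gives a substitution of the form \eqref{eq:sub},
\begin{equation}\label{eq:merge}
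g=g'+\sum_l\alpha_l'g_l+v',\qquad\sum_l|\alpha'_l|\le\frac{\eps}{1-\eps}\le2\eps,
\end{equation}
in which $g$ no longer appears on the right. The main point is that heights stay bounded, although the norm keeps changing.

\begin{lemma}\label{lem:height}
No vector reaches the height $H$. After each event, a level stores at most $H(1+8dH^2)^d$ vectors, and one can take $\tau=2H$ in Lemma \ref{lem:cascade}.
\end{lemma}
\begin{proof}
Let $K$ be the hull of the images of all the vectors received so far. The gauge $\|\cdot\|_K$ of a propagated vector cannot increase with time, and $\|\cdot\|_K\le\|\cdot\|$. Heights increase strictly along a chain of merges. So, until the height $H$ is reached, every received image is within $\|\cdot\|_K$-distance $H\eps\le1/2$ of a stored one. Comparing support functions gives $\|\cdot\|\le2\|\cdot\|_K$.

Suppose that the height $H$ is reached, and consider the first promotion to $H$. It is the root of a binary tree, in which the children of a promotion to $h$ are the two operations that gave the height $h-1$ to its participants. The leaves are receptions. Let $s_0$ be the last of these receptions, and let $s_1,\ldots,s_H$ be the promotions on the path from $s_0$ to the root. All their participants have been received by the instant $s_0$. Let $K_0$ be the hull $K$ at that instant, and let $v_h\in2K_0$ be the difference, at that instant, of the images of the participants of $s_h$. On the span of $K_0$, let $p_h(v)$ be the value of $\|v\|_K$ at the instant $s_h$. These seminorms decrease with $h$ and are at most 1 on $K_0$. We have
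\begin{equation}\label{eq:gap}
p_h(v_h)\le\eps/(4d),\qquad p_h(v_{h+1})>\eps/2\qquad(1\le h<H).
\end{equation}
The first inequality is (R2). For the second, the participants of $s_{h+1}$ obtained the height $h$ at two distinct instants, one of which is $s_h$. Just before the later instant their heights differed, and (R1) was not applicable. So $\|v_{h+1}\|_K>\eps/2$ at that instant, and hence at $s_h$.

Put $D_h=\conv(K_0,\pm(4d/\eps)v_1,\ldots,\pm(4d/\eps)v_h)$. By \eqref{eq:gap}, $p_h\le1$ on $D_h$, and the $D_h$-gauge of $(4d/\eps)v_{h+1}$ exceeds $2d$. Proposition \ref{prop:vol}(d) gives $\vol D_{h+1}\ge2\vol D_h$. Since $K_0\subset D_1$ and $D_H\subset(8d/\eps)K_0$, we obtain $2^{H-1}\le(8dH^2)^d$. This is false for $H=16d^2$, because $d(11+5\log_2d)\le11d^2<16d^2-1$. It remains false for larger $H$, because $(1+1/H)^{2d}<2$.

When no rule applies, the images of a given height lie in the unit ball of $\|\cdot\|$ and are more than $\eps/(4d)$ apart. By comparison of volumes, there are at most $(1+8d/\eps)^d$ of them.

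Finally, follow a unit mass placed on a generator through the term $g'$ of \eqref{eq:merge}. It makes at most $H$ deposits, and leaks a total mass of at most $2\eps H$ through the other terms. The supremum $\tau$ of the total deposits therefore satisfies $\tau\le H+2\tau/H$, whence $\tau\le2H$.
\end{proof}

\begin{theorem}\label{th:upper}
For all integers $2\le d\le n$ and $H\ge16n^2$,
$$\Lambda\left(n,\,n\,d^{20d}\right)\le d^{18n/d},\qquad\Lambda\left(n,\,H(1+8nH^2)^n\right)\le1+6/H.$$
\end{theorem}
\begin{proof}
For the first bound, use the rules with the height limit $16d^2$. Since $B\le2n/d$, the number of generators is at most $32nd(1+2048d^5)^d\le nd^{20d}$. By Lemmas \ref{lem:cascade} and \ref{lem:height}, the loss is at most $(3+96d^2)^B\le d^{18n/d}$.

For the second, take $d=n$ and $\eta=1/H$. There is one level, and all its generators satisfy $V\le\gamma$. A mass that visits $g_0,g_1,\ldots$ through the terms $g'$ always sits on $g_0$ plus the sum of the differences $g_l-g_{l-1}$ created so far. Each difference satisfies $V\le\eps\gamma$ when it is created. The supremum $c_*$ of the cost of a unit mass on a generator thus obeys $c_*\le(1+H\eps)\gamma+2H\eps c_*$. Hence $c_*\le(1+4/H)\gamma$, and \eqref{eq:cost} concludes.
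\end{proof}

\subsection{Computational considerations}

These observers have finite memory. Besides $\hat x$ and $r$, they keep the generators, their heights, the flag and the matrices in \eqref{eq:sample}. Theorem \ref{th:square} uses only linear algebra, and each test in (R1) and (R2) is a linear program. The ratio $\gamma/\beta$ may be replaced by any smaller positive number, and the weights play no other role in the construction.

\begin{remark}
Suppose that \eqref{eq:error} is uniformly exponentially stable with bounded input matrices. One can then run the construction with $A+\mu I$ for a small $\mu>0$ and take $P_c=-\mu I$. The generators and the undamped masses stay bounded, so the width is $O(\mathrm{e}^{-\mu t})$ when $\delta_c$ and $\delta_d$ vanish. The gain bounds hold with the reference gain of the shifted system, which tends to $\gamma$ as $\mu\to0$.
\end{remark}

\section{Performance limits of positive interval observers}\label{sec:lower}

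The plants of this section have no measurement, so that \eqref{eq:error} has the matrices of the plant. Their flow is $\dot x=-\mu x$ with $\mu>0$, and the weights are $M_c=0$ and $M_d=I$. The dwell-time range is arbitrary. We put $\lambda=\mathrm{e}^{-\mu\Tmin}$ and test the observers on schedules with $t_k=k\Tmin$, which we identify with words of modes.

\subsection{Zonotopic observers}

We start with a geometric estimate.

\begin{lemma}\label{lem:macbeath}
Let $N<3d$, and let the convex body $K\subset\R^N$ contain the unit ball of a subspace $G$ of dimension $k\ge d$. There is a unit vector $\theta\in G$ with the following property. Let $p\ge1$, and take at most $p$ affine functions $\ell_l$ such that $\ell_l(z)\ge\langle q,\theta\rangle$ whenever $z+q$ and $z-q$ belong to $K$. Then
$$\int_K\min(1,\ell_1(z),\ell_2(z),\ldots)\,\d z\ge\frac{p^{-2/d}}{128}\vol K.$$
\end{lemma}
\begin{proof}
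For $z$ in the interior of $K$, the Macbeath region $\mathcal M_z=\{q:z\pm q\in K\}$ is a convex body contained in $K$. Let $\theta$ be uniform on the unit sphere of $G$. Applying Proposition \ref{prop:vol}(b) to $\mathcal M_z|G$, and then Proposition \ref{prop:vol}(a) twice, gives
$$\vol(\mathcal M_z)\,\mathbb{E}\,h_{\mathcal M_z}(\theta)^{-k}\le\vol(\mathbb{B}^k)\vol(\mathcal M_z\cap G^\perp)\le\vol(K|G)\vol(K\cap G^\perp)\le2^N\vol K.$$
We can therefore fix $\theta$ so that
\begin{equation}\label{eq:theta}
\int_K\vol(\mathcal M_z)\,h_{\mathcal M_z}(\theta)^{-k}\,\d z\le2^N(\vol K)^2.
\end{equation}
Put $\kappa=p^{-2/d}/64$ and $C_l=\{z\in K:\ell_l(z)\le\kappa\}$. Then $h_{\mathcal M_z}(\theta)\le\kappa$ on $C_l$. Let $\omega_l$ be the $N$-dimensional volume of $C_l$. The pairs $(z,q)$ with $z\pm q\in C_l$ have measure $2^{-N}\omega_l^2$, and they satisfy $z\in C_l$ and $q\in\mathcal M_z$. By \eqref{eq:theta},
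$$2^{-N}\omega_l^2\le\int_{C_l}\vol(\mathcal M_z)\,\d z\le\kappa^k2^N(\vol K)^2.$$
Thus $\omega_l\le2^{3d-1}\kappa^{d/2}\vol K=\vol(K)/(2p)$. The integrand in the statement is nonnegative, and it is at least $\kappa$ on half of $K$.
\end{proof}

\begin{theorem}\label{th:lower}
For integers $d,B\ge2$ and $m\ge n\ge3dB$,
\begin{equation}\label{eq:lower}
\Lambda(n,m)\ge\frac1{\sqrt{3d}}\left[\frac{\sqrt d}{600}\left(1+\frac m{B-1}\right)^{-2/d}\right]^{B-1}.
\end{equation}
This remains true if the supremum is restricted to a prescribed dwell-time range and to uniformly exponentially stable plants without measurement.
\end{theorem}
\begin{proof}
We may assume that $n=3dB$: decoupled stable coordinates can be appended to the plant, and the corresponding rows of $X$ deleted.

\medskip\noindent\textit{Step 1. The plants.} The state consists of $B$ stages $x^i=(a^i,u^i)\in\R^d\times\R^{2d}$. There are three kinds of jumps. Coordinates that are not mentioned are unchanged.
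\begin{itemize}
\item The \emph{input} is $x\mapsto x+v_0w_d$, where $v_0$ is the first basis vector of the component $u^1$.
\item The \emph{transfer} $J(i,j,\pm,R)$, for $1\le j\le d$, replaces $u^i$ by $R(u^i\pm a^i_jb_{d+j})$. It then clears $a^i_1,\ldots,a^i_j$ and the stages below $i$. Here $R$ is orthogonal and acts only on the first $d+j$ coordinates.
\item The \emph{flush} $J(i,U)$, for $i<B$, adds $Ux^i$ to $a^{i+1}$ and clears the stages $1,\ldots,i$. Here $U:\R^{3d}\to\R^d$ has Euclidean operator norm at most 1.
\end{itemize}
Transfers and flushes form a compact set $\mathcal J$. Choose increasing finite subsets $\mathcal J_q$ with dense union. The plant $\Sigma_q$ has $\mu=1/q$, and its modes are the input and the elements of $\mathcal J_q$.

Consider the vectors of Euclidean norm at most 1 that are supported on one stage and satisfy, for some $0\le j\le d$,
$$a_1=\cdots=a_j=0,\qquad u\in\operatorname{span}(b_1,\ldots,b_{d+j}).$$
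This set contains all the basis vectors. It is invariant under $\mathcal J$, since a transfer only adds to $u$ a vector orthogonal to it. Hence $\Sigma_q$ is uniformly exponentially stable and satisfies Assumption \ref{ass} with $\gamma,\beta\le\sqrt{3d}/(1-\lambda)$. Suppose that every $\Sigma_q$ has a zonotopic observer with $m$ generators and loss at most $\Lambda$. We show that $\Lambda$ is at least the right-hand side of \eqref{eq:lower}.

\medskip\noindent\textit{Step 2. Profiles.} A \emph{profile} is a function of a seminorm $W$ on $\R^n$ of the form
$$F(W)=\max_{r\in\mathcal R}\sum_lr_lW(X_l),$$
with at most $m$ columns $X_l\in\R^n$ and a nonempty compact set $\mathcal R$ of nonnegative vectors. It is monotone and sublinear in $W$. Profiles are ordered pointwise. We write $|F|$ for the least number of columns in a representation of $F$, and $(J_*F)(W)=F(W\circ J)$. Clearly $|J_*F|\le|F|$. A profile is \emph{carried} by a subspace if it vanishes on the seminorms that vanish on this subspace. Equivalently, all the columns that receive a positive weight lie in the subspace.

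The profiles with $F(\|\cdot\|_1)\le\Lambda\sqrt{3d}$ form a compact metrizable set for pointwise convergence. Indeed, once the columns are normalized, the sets $\mathcal R$ are uniformly bounded and range over a compact space for the Hausdorff distance.

For $\Sigma_q$ and a finite word $\mathsf h$, consider the instant just before the next jump. Let $F_{\mathsf h}$ be the profile whose columns are the generators at this instant, and whose set $\mathcal R$ consists of $0$ and of the radii produced by $\delta_d=1$ at a single input of $\mathsf h$. By causality, it does not depend on the next mode. By \eqref{eq:intertwine}, $\Phi(t,s)X(s^+)=X(t)\Psi$, where $|\Psi|$ is bounded by the transition matrix of \eqref{eq:zon}. The same holds across a jump. The triangle inequality then gives
\begin{equation}\label{eq:dyn}
F_{\mathsf h,J}\ge\lambda J_*F_{\mathsf h},\qquad F_{\mathsf h,\rm input}(W)\ge\lambda\max\{F_{\mathsf h}(W),W(v_0)\}.
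\end{equation}
If $\mathsf h$ is continued by input modes with $\delta_d=0$, the same argument shows that the gain is at least $F_{\mathsf h}(\|\cdot\|_1)/(1-\lambda)$. Thus $F_{\mathsf h}(\|\cdot\|_1)\le\Lambda\sqrt{3d}$.

Let $\mathcal W$ be the set of profiles that are dominated by a subsequential limit, as $q\to\infty$, of profiles $F_{\mathsf h_q}$ of $\Sigma_q$. It is compact and contains $0$. Since $\lambda\to1$, \eqref{eq:dyn} implies that $\mathcal W$ is invariant under $J_*$ for all $J\in\mathcal J$. It also implies that each $F\in\mathcal W$ is dominated by some $F'\in\mathcal W$ with $F'(W)\ge W(v_0)$ for all $W$.

We call $F$ \emph{maximal on} a subspace $S$ if it is maximal among the members of $\mathcal W$ carried by $S$. Every member carried by $S$ is dominated by a maximal one. To see this, maximize $\sum_k2^{-k}F(W_k)$ over the members carried by $S$ that dominate it, where $(W_k)$ is dense among the seminorms bounded by $\|\cdot\|_1$. We shall use the following fact:
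\begin{equation}\label{eq:fact}
\begin{array}{l}
\textnormal{if $F$ is maximal on $S$, $F\le F'\in\mathcal W$, and $J\in\mathcal J$ is a projection onto $S$,}\\
\textnormal{then }J_*F'=F.
\end{array}
\end{equation}
Indeed, $J_*F'\in\mathcal W$ is carried by $S$ and dominates $J_*F=F$.

Let $S_{i,j}$ be the subspace on which $a^i_1,\ldots,a^i_j$ and the stages below $i$ vanish, and let $S_{B+1,0}=\{0\}$. The maps $J(i,j,\pm,I)$ are projections onto $S_{i,j}$, and the maps $J(i,U)$ are projections onto $S_{i+1,0}$.

\medskip\noindent\textit{Step 3. Stages cannot share generators.} Let $F$ be maximal on $S_{i+1,0}$, and let $F'\ge F$ be a member of $\mathcal W$ carried by $S_{i,0}$. We claim that every representation of $F'$ has at least $|F|$ columns in $S_{i+1,0}$.

This is trivial for $i=B$. Otherwise, discard the columns that never have a positive weight and write the others as $x^i_l+x_l'$, with $x^i_l$ in stage $i$ and $x'_l\in S_{i+1,0}$. By \eqref{eq:fact},
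$$F(W)=\max_{r\in\mathcal R}\sum_lr_lW(x_l'+Ux_l^i)\qquad\textnormal{for every }U.$$
Let $W$ be a strictly convex norm, and let $r$ be a maximizer for $U=0$. Then
$$\sum_lr_l\left[W(x'_l+Ux^i_l)+W(x'_l-Ux^i_l)-2W(x'_l)\right]\le0,$$
and every bracket is nonnegative. When $r_l>0$, the vector $Ux_l^i$ is therefore a multiple of $x_l'$ for every $U$. As $d\ge2$, this forces $x_l^i=0$. So the formula for $F(W)$ with $U=0$ stays valid when only the columns in $S_{i+1,0}$ are kept. Strictly convex norms are dense among seminorms, and the claim follows.

\medskip\noindent\textit{Step 4. One stage.} Starting from $F^{B+1}=0$, we treat the stages in the order $i=B,\ldots,1$. Given $F^{i+1}$, maximal on $S_{i+1,0}$, choose $F_d\ge F^{i+1}$ maximal on $S_{i,d}$ and put
$$g_i=F_d(x\mapsto\|u^i\|_2).$$
Let $Y_j$ be the stage-$i$ part of $S_{i,j}$, of dimension $3d-j$. Seminorms on $Y_j$ are extended to $\R^n$ by the coordinate projection. For $j=d,\ldots,0$ we construct a profile $F_j\ge F^{i+1}$, maximal on $S_{i,j}$, and a convex body $K_j\subset Y_j$ such that
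\begin{equation}\label{eq:ind}
F_j(h_{K_j})\le g_i.
\end{equation}
The body $K_j$ will contain the ball $\mathbb{B}^{2d}$ of the $u$-space and project onto it. We start with $K_d=\mathbb{B}^{2d}$.

Given $F_j$ and $K_j$ with $j\ge1$, apply Lemma \ref{lem:macbeath} to $K_j$, with $G$ spanned by the first $d+j$ coordinates of $u$. Choose $R$ with $R\theta=b_{d+j}$. On $S_{i,j}$, the maps $J(i,j,+,R)$ and $J(i,j,+,R^{-1})$ are mutually inverse isometries that fix $S_{i+1,0}$ pointwise. Replacing $F_j$ and $K_j$ by their images under the first one preserves $|F_j|$, $\vol K_j$ and all the above properties. We may therefore assume that $\theta=b_{d+j}$.

Choose $F_{j-1}\ge F_j$ maximal on $S_{i,j-1}$. By \eqref{eq:fact}, $J(i,j,\pm,I)_*F_{j-1}=F_j$. Hence $|F_j|\le|F_{j-1}|$. By sublinearity, $F_{j-1}(\bar W)\le g_i$ as well, where
$$\bar W(a,y)=\tfrac12\left[h_{K_j}(y+a\theta)+h_{K_j}(y-a\theta)\right],\qquad(a,y)\in\R\times Y_j=Y_{j-1}.$$
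Take a minimal representation of $F_{j-1}$. Let $(a_l,y_l)$ be the nonzero stage-$i$ parts of its columns, with signs chosen so that $a_l\ge0$. Define
$$K_{j-1}=\left\{(\alpha,z)\in[-1,1]\times K_j:\ |\alpha a_l+\langle z,y_l\rangle|\le\bar W(a_l,y_l)\textnormal{ for all }l\right\}.$$
Then $h_{K_{j-1}}\le\bar W$ at every column, which gives \eqref{eq:ind} for $j-1$.

The constraints with $a_l=0$ hold automatically. For the others, put
$$\ell_l(z)=\left[\bar W(a_l,y_l)-\langle z,y_l\rangle\right]/a_l,\qquad\varphi=\min(1,\ell_1,\ell_2,\ldots).$$
If $z\pm q\in K_j$, testing the two support functions in $\bar W$ at $z+q$ and $z-q$ gives $\ell_l(z)\ge\langle q,\theta\rangle$. In particular $\varphi\ge0$ on $K_j$. The fiber of $K_{j-1}$ over $z$ is $[-\varphi(-z),\varphi(z)]$. So $K_{j-1}$ contains $\{0\}\times K_j$, and its volume is $2\int_{K_j}\varphi$, which is positive by Lemma \ref{lem:macbeath}. This completes the construction.

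Put $F^i=F_0$ and $m_i=|F^i|-|F^{i+1}|$. By Step 3 and $|F_d|\le\cdots\le|F_0|$, we have $m_i\ge0$, and each $K_{j-1}$ involves at most $m_i$ vectors $(a_l,y_l)$. Moreover, $\sum_im_i\le m$. Lemma \ref{lem:macbeath} now gives
$$\vol K_{j-1}\ge\kappa_i\vol K_j,\qquad\kappa_i=(1+m_i)^{-2/d}/64.$$
Thus $\vol K_0\ge\kappa_i^d\vol\mathbb{B}^{2d}$. By Proposition \ref{prop:vol}(a), the section $L=\{\alpha\in\R^d:(\alpha,0)\in K_0\}$ has volume at least $\kappa_i^d$. From \eqref{eq:ind} and Proposition \ref{prop:vol}(c),
\begin{equation}\label{eq:stage}
F^i(x\mapsto h_L(a^i))\le g_i,\qquad\mathbb{E}\,h_L\ge\kappa_i\sqrt{d/(2\pi\mathrm{e})},
\end{equation}
where the mean is over the unit sphere.

\medskip\noindent\textit{Step 5. Linking the stages.} Let $i\ge2$, and let $\tilde F$ be the profile that defines $g_{i-1}$. By \eqref{eq:fact}, $J(i-1,\pm U)_*\tilde F=F^i$. Averaging over the two signs in \eqref{eq:stage} gives
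$$\tilde F(x\mapsto h_L(Ux^{i-1}))\le g_i.$$
Let $Ux^{i-1}$ consist of the first $d$ coordinates of $Ou^{i-1}$, where $O$ is a uniformly distributed orthogonal matrix. Its direction is uniform and independent of its length. For a unit vector $u^{i-1}$, its length is at most 1 and has mean square $1/2$, hence mean at least $1/2$. Averaging over $O$ and using sublinearity, we get
$$g_i\ge\tfrac12\kappa_i\sqrt{d/(2\pi\mathrm{e})}\;g_{i-1}\ge\frac{\sqrt d}{600}(1+m_i)^{-2/d}g_{i-1}.$$
We have $g_B\le\Lambda\sqrt{3d}$. We also have $g_1\ge1$: dominate the profile that defines $g_1$ by some $F'\in\mathcal W$ with $F'(W)\ge W(v_0)$, and apply \eqref{eq:fact} to $J(1,d,+,I)$, which fixes $v_0$. Finally, $\prod_{i=2}^B(1+m_i)\le(1+m/(B-1))^{B-1}$ by the inequality of arithmetic and geometric means. This proves \eqref{eq:lower}.
\end{proof}

The constants in \eqref{eq:lower} are large. For invertible changes of variables, a simpler family gives a moderate explicit rate.

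\begin{example}
Let $m=n=2B$. Take stages $x^i\in\R^2$, an input mode acting on both coordinates of $x^1$, and flushes by contractions of $\R^2$. Steps 2 and 3 apply with $\sqrt2$ in place of $\sqrt{3d}$. Choose $F^B\le\cdots\le F^1$, with $F^i$ maximal on the span of the stages $i,\ldots,B$, and put $g_i=F^i(x\mapsto\|x^i\|_2)$. By \eqref{eq:fact}, $F^i(W)\ge W(v)$ for both basis vectors $v$ of stage $i$. So a minimal representation of $F^i$ has at least two columns with a nonzero stage-$i$ part. By Step 3 and $m=2B$, it has exactly two. If these parts make an angle $\phi$, the gauge of the hull of their normalizations has mean $4/(\pi\sin\phi)$ on the unit circle. Averaging over rotations as in Step 5 gives $g_i\ge(4/\pi)g_{i-1}$. Together with Theorem \ref{th:square}, this yields
$$2^{-1/2}(4/\pi)^{n/2-1}\le\Lambda(n,n)\le15^n\qquad\textnormal{for even }n.$$
\end{example}

\subsection{The trade-off between order and gain}

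The two bounds match, which gives the main result.

\begin{theorem}\label{th:law}
There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$, $n\le m\le n^{cn}$ and $\nu=16m/n$,
$$c\,n\,\frac{(\ln\ln\nu)^2}{\ln\nu}\le\ln\Lambda(n,m)\le C\,n\,\frac{(\ln\ln\nu)^2}{\ln\nu}.$$
\end{theorem}
\begin{proof}
Define $D>\mathrm{e}$ by $D^D=\nu$. Then $\ln D\le\ln\ln\nu\le2\ln D$, so it is enough to show that $\ln\Lambda(n,m)$ has the order $n\ln(D)/D$. Put $C_0=600^8$. If $c$ is small and $n_0$ is large, then $D\le n/(192C_0)$.

For the upper bound, use Theorem \ref{th:square} when $D<42$. Otherwise, let $d=\lfloor D/21\rfloor\ge D/42$. Then $nd^{20d}\le nD^D/16=m$, and Theorem \ref{th:upper} gives $\ln\Lambda(n,m)\le756\,n\ln(D)/D$.

For the lower bound, let $d=\lceil C_0D\rceil\le n/96$ and $B=\lfloor n/(3d)\rfloor$. Then $B-1\ge n/(6d)$ and
$$1+\frac m{B-1}\le d\,D^D\le d^{1+D}\le d^{d/8}.$$
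The bracket in \eqref{eq:lower} is at least $d^{1/4}/600\ge d^{1/8}$. Therefore
$$\ln\Lambda(n,m)\ge\frac{n\ln d}{48d}-\ln d\ge\frac{n\ln d}{96d}\ge\frac{n\ln D}{192C_0D}.$$
\end{proof}

At $m=\lfloor n^{cn}\rfloor$, the lower bound is still a positive power of $n$. On the other hand, Theorem \ref{th:upper} gives a loss tending to 1 with $n^{O(n)}$ generators. The number of generators needed for a dimension-free loss is thus $n^{\Theta(n)}$.

\subsection{Arbitrary positive error dynamics}

A positive observer need not be zonotopic. For instance, an immersion of the state into a larger space need not satisfy \eqref{eq:intertwine}. The next result covers all the observers of Definition \ref{def:pos}.

\begin{theorem}\label{th:positive}
Let $d=\lceil54\ln(2m)\rceil$ and $B=\lfloor n/d\rfloor\ge2$. For every dwell-time range, there is a uniformly exponentially stable plant of dimension $n$, with finitely many jump maps, on which every positive interval observer of order $m$ has loss at least
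$$\frac{(4/3)^{(B-1)/2}}{4\sqrt d}.$$
When $m$ is polynomial in $n$, this is $\exp\Omega(n/\ln n)$.
\end{theorem}
\begin{proof}
The state has $B$ stages $x^i\in\R^d$, and the remaining coordinates are decoupled. The input mode adds $w_d\in\R^d$ to $x^1$. The flush $(i,U)$ adds $Ux^i$ to $x^{i+1}$ and clears the stages $1,\ldots,i$. Here $U$ ranges over a finite $1/6$-net of the orthogonal group in operator norm. Then $\gamma,\beta\le\sqrt d/(1-\lambda)$. Put $N_1=1$ and $N_{i+1}=(m+1)(N_i+1)$, and choose $\mu$ so that $\lambda^{N_B}\ge1/2$.

Take all initial data equal to zero. Let $Q^+,Q^-\ge0$ be the matrices through which $w^+-w$ and $w-w^-$ enter the positive system, and let $Z\ge0$ be the output matrix for $x^+-x$. Since there is no measurement, $x^+$ does not depend on $w$ once the bounds are fixed. Comparing the disturbances $w$ and $0$ under the bounds $\pm|w|$ gives
\begin{equation}\label{eq:real}
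x=Z\xi,\qquad\textnormal{where $\xi$ is the state response to }(Q^+-Q^-)w.
\end{equation}

Put $\vartheta=\sqrt3/2$. We claim that any word can be continued by a word of length $N_i$, made of inputs and of flushes of stages below $i$, with two properties.
\begin{itemize}
\item Each input $k$ of the new word ends in stage $i$. Apart from damping, it has been multiplied by an orthogonal matrix $O_k$.
\item There are weights $p_k\ge0$ of sum 1 for which the following holds at the end of the word. If $Y\in\R^{m\times d}$ is the response to $(Q^+-Q^-)p_kO_k^T$, and $r\in\R^m$ is the response to $(Q^++Q^-)p_k\one$, then the rows of $Y$ satisfy $\|Y_l\|_2\le\vartheta^{i-1}r_l$.
\end{itemize}
For $i=1$, a single input suffices. To pass from $i$ to $i+1$, use the claim $m+1$ times in succession. The $a$th word gives $Y^a$ and $r^a$, and is followed by a flush $(i,U_a)$. We choose $U_a$ so that
\begin{equation}\label{eq:angle}
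|\langle y,y'\rangle|\le\tfrac12\|y\|_2\|y'\|_2
\end{equation}
for all rows $y$ of $Y^aU_a^T$ and $y'$ of $Y^{a'}U_{a'}^T$ with $a'<a$. There are at most $m^3$ such pairs. By the spherical cap bound \cite{Ball:97}, a uniform orthogonal matrix makes a given cosine exceed $1/3$ in modulus with probability at most $2\mathrm{e}^{-d/18}\le1/(4m^3)$. So some orthogonal matrix keeps all the cosines within $1/3$, and the nearest element of the net satisfies \eqref{eq:angle}. By causality, this choice does not affect $Y^a$.

Let $\Pi_a\ge0$ be the transition matrix of the positive system from the end of the $a$th word to the end of the whole word. The $m+1$ vectors $\Pi_ar^a\in\R^m$ are linearly dependent. Write $\sum_a\alpha_a\Pi_ar^a=0$ with $\sum_a|\alpha_a|=1$, and multiply the weights of the $a$th word by $|\alpha_a|$. The new responses are
$$Y=\sum_a|\alpha_a|\Pi_aY^aU_a^T,\qquad r=\sum_a|\alpha_a|\Pi_ar^a.$$
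Fix $l$ and put $z_a=|\alpha_a|(\Pi_ar^a)_l$. Then $\sum_az_a=r_l$, and the linear dependence gives $z_a\le r_l/2$ for all $a$. Using \eqref{eq:angle},
$$\|Y_l\|_2^2\le\vartheta^{2i-2}\Big(\sum_az_a^2+\tfrac12\sum_{a\ne a'}z_az_{a'}\Big)=\tfrac12\vartheta^{2i-2}\Big(\sum_az_a^2+r_l^2\Big)\le\vartheta^{2i}r_l^2.$$
This proves the claim.

Take $i=B$, and continue with input modes and zero signals. The inequalities $\|Y_l\|_2\le\vartheta^{B-1}r_l$ persist by positivity. By \eqref{eq:real}, at the $j$th subsequent impulse the stage-$B$ block of $ZY$ is a multiple of the identity, with a factor of at least $\lambda^{j-1}/2$. Hence $\one^TZr\ge\vartheta^{1-B}d\lambda^{j-1}/2$. Now $Zr=x^+-x\le2\rho$ for the disturbance $w=0$ with the bounds $\pm p_k\one$, for which $\|\delta_d\|_{\ell_1}=d$. Summing over $j$ shows that the gain is at least $\vartheta^{1-B}/(4(1-\lambda))$. Division by $\gamma$ gives the result.
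\end{proof}

\section{$L_1/\ell_1$-to-$L_1/\ell_1$ interval observation without positive error dynamics}\label{sec:free}

The plant of Theorem \ref{th:positive} is easy to observe by other means.

\begin{example}
Attach a scalar $r_i$ to each stage, with $\dot r_i=-\mu r_i$. An input adds $\one^T\delta_d$ to $r_1$. A flush of stage $i$ adds $r_i$ to $r_{i+1}$ and clears $r_1,\ldots,r_i$. These rules preserve the inequalities $\|e^i\|_2\le r_i$, so that $\hat x^i\pm r_i\one$ are valid bounds. The gain is at most $d\lambda/(1-\lambda)$, while $\gamma\ge\lambda/(1-\lambda)$. The loss is thus at most $d=\lceil54\ln(2m)\rceil$, with coefficients that depend on the current mode only.
\end{example}

In this example the radii obey a positive system, but the errors $x^+-x$ and $x-x^-$ are not its outputs. The idea extends to every plant if the generators are replaced by convex sets.

\begin{theorem}\label{th:free}
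Under Assumption \ref{ass}, there is a linear interval observer with causal coefficients, having at most $7n\log_2(8n)$ signal-driven states in addition to $\hat x$, whose loss is at most $56n^3\log_2(8n)$.
\end{theorem}
\begin{proof}
Use the events of Section \ref{sec:events} with $\eta=1$, and number them consecutively. Let $K_a$ be the hull of the vectors offered up to the event $a$, carried to the current time. These sets increase with $a$. The latest one, denoted by $K$, is a convex body. Define $\eps$ by $1+1/\eps=(8n)^3$.

The past events are partitioned into intervals $[a,a']$, called \emph{buckets}. Each bucket has a radius and a compact symmetric convex set $Z$. We maintain
\begin{equation}\label{eq:bucket}
Z\subset2nK_a\cap(K_{a'}+2n\eps K)\quad\textnormal{for each bucket},\qquad e\in\sum_jr_jZ_j.
\end{equation}
The bounds are $x^\pm=\hat x\pm\rho$, with $\rho_i=\sum_jr_jh_{Z_j}(b_i)$.

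At each event, a new bucket is opened with $Z=K$. Its radius starts at $\one^T\delta_d$ at an impulse, at $(\beta/\gamma)\one^T\delta_0$ at time $0$, and at zero otherwise. Until the next event, it grows at the rate $2\,\one^T\delta_c$, and the other radii are constant. By \eqref{eq:sample}, this preserves \eqref{eq:bucket}.

Just after opening the new bucket, we repeatedly merge adjacent older buckets $[a,a']$ and $[a'+1,a'']$ for which
$$\vol(K_{a''}+\eps K)\le2\vol(K_a+\eps K).$$
By Proposition \ref{prop:vol}(d), this condition implies $K_{a''}\subset2nK_a+2n\eps K$. The merged bucket receives the set
$$Z^*=2nK_a\cap(K_{a''}+2n\eps K),$$
and it follows that $K_{a''}\subset Z^*+2n\eps K$. By \eqref{eq:bucket}, the set of the first bucket lies in $Z^*$, and that of the second lies in $Z^*+4n\eps K$. We give the merged bucket the sum of the two radii, and we add $4n\eps$ times the second radius to the newest bucket. This update is linear and preserves \eqref{eq:bucket}.

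The ratio $\vol(K_a+\eps K)/\vol K$ increases with $a$ and lies between $\eps^n$ and $(1+\eps)^n$. When no merge is possible, it more than doubles across each pair of adjacent older buckets. So the number of buckets is at most
$$2n\log_2(1+1/\eps)+2\le\bar m:=7n\log_2(8n).$$

It remains to bound the cost of a unit of radius. Among the vectors that generate $K_a$, choose a basis of its span with a determinant of maximal modulus. By Cramer's rule, $K_a$ lies in the sum of the segments $[-v,v]$ over this basis, and each $v$ satisfies $V\le\gamma$. A unit of radius therefore produces an output of at most $2n^2\gamma$ while it stays in buckets with the left endpoint $a$. This endpoint can only move to a smaller left endpoint that already exists, so it takes at most $\bar m$ values. Each move creates the additional radius $4n\eps$. The supremum $c_*$ of the cost thus satisfies
$$c_*\le2n^2\bar m\gamma+4n\eps\bar m\,c_*.$$
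Since $\log_2(8n)\le3n$, we have $4n\eps\bar m\le84n^3/(512n^3-1)<1/2$. Hence $c_*\le4n^2\bar m\gamma$, and the gain is at most $2c_*$.
\end{proof}

\section{Future works}

For arbitrary positive observers of polynomial order $m\ge n^2$, the exponents in Theorems \ref{th:law} and \ref{th:positive} differ by a factor of order $(\ln\ln m)^2$. We do not know whether observers that are not zonotopic can save this factor. The lower bounds also use many jump maps, and the worst-case loss for a single jump map, or for switched systems without jumps, is not determined here.

Theorem \ref{th:free} bounds the number of states driven by the signals, but its coefficients involve the hulls of all the past input directions and their volumes. A tractable synthesis of such observers, for instance through clock-dependent conditions in the spirit of \cite{Briat:18} with ellipsoids in place of the orthant, would turn the separation proved here into a design method.

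\begin{thebibliography}{99}

\bibitem{Gouze:00} J.-L. Gouz\'e, A. Rapaport, and M. Z. Hadj-Sadok, ``Interval observers for uncertain biological systems,'' \emph{Ecological Modelling}, vol. 133, pp. 45--56, 2000.

\bibitem{Mazenc:11} F. Mazenc and O. Bernard, ``Interval observers for linear time-invariant systems with disturbances,'' \emph{Automatica}, vol. 47, pp. 140--147, 2011.

\bibitem{Raissi:12} T. Ra\"{\i}ssi, D. Efimov, and A. Zolghadri, ``Interval state estimation for a class of nonlinear systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 57, pp. 260--265, 2012.

\bibitem{Thabet:14} R. E. H. Thabet, T. Ra\"{\i}ssi, C. Combastel, D. Efimov, and A. Zolghadri, ``An effective method to interval observer design for time-varying systems,'' \emph{Automatica}, vol. 50, pp. 2677--2684, 2014.

\bibitem{Cacace:15} F. Cacace, A. Germani, and C. Manes, ``A new approach to design interval observers for linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 60, pp. 1665--1670, 2015.

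\bibitem{Nonsquare:25} ``Time-invariant polytopic and interval observers for uncertain linear systems via non-square transformation,'' arXiv:2512.03160, 2025.

\bibitem{Dinh:24} T. N. Dinh and G. Q. B. Tran, ``Systematic interval observer design for linear systems,'' arXiv:2405.06445, 2024.

\bibitem{Bako:18} L. Bako and V. Andrieu, ``On the tightest interval-valued state estimator for linear systems,'' arXiv:1805.04182, 2018.

\bibitem{Bako:19} L. Bako and V. Andrieu, ``Interval-valued estimation for discrete-time linear systems: application to switched systems,'' arXiv:1912.10770, 2019.

\bibitem{Briat:18} C. Briat, ``$L_1/\ell_1$-to-$L_1/\ell_1$ analysis of linear positive impulsive systems with application to the $L_1/\ell_1$-to-$L_1/\ell_1$ interval observation of linear impulsive and switched systems,'' arXiv:1801.03789, 2018.

\bibitem{Briat:17} C. Briat and M. Khammash, ``Simple interval observers for linear impulsive systems with applications to sampled-data and switched systems,'' arXiv:1703.03950, 2017.

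\bibitem{Lohner:87} R. J. Lohner, ``Enclosing the solutions of ordinary initial and boundary value problems,'' in \emph{Computer Arithmetic: Scientific Computation and Programming Languages}. Teubner, 1987, pp. 255--286.

\bibitem{Kuhn:98} W. K\"uhn, ``Rigorously computed orbits of dynamical systems without the wrapping effect,'' \emph{Computing}, vol. 61, pp. 47--67, 1998.

\bibitem{Revol:22} N. Revol, ``Affine iterations and wrapping effect: various approaches,'' arXiv:2201.00513, 2022.

\bibitem{Chan:06} T. M. Chan, ``Faster core-set constructions and data-stream algorithms in fixed dimensions,'' \emph{Computational Geometry}, vol. 35, pp. 20--35, 2006.

\bibitem{Woodruff:22} D. P. Woodruff and T. Yasuda, ``High-dimensional geometric streaming in polynomial space,'' arXiv:2204.03790, 2022.

\bibitem{Braverman:07} V. Braverman and R. Ostrovsky, ``Smooth histograms for sliding windows,'' in \emph{48th IEEE Symposium on Foundations of Computer Science}, 2007, pp. 283--293.

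\bibitem{Barany:88} I. B\'ar\'any and D. G. Larman, ``Convex bodies, economic cap coverings, random polytopes,'' \emph{Mathematika}, vol. 35, pp. 274--291, 1988.

\bibitem{Rogers:58} C. A. Rogers and G. C. Shephard, ``Convex bodies associated with a given convex body,'' \emph{Journal of the London Mathematical Society}, vol. 33, pp. 270--281, 1958.

\bibitem{Schneider:14} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.

\bibitem{Ball:97} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge University Press, 1997, pp. 1--58.

\end{thebibliography}

\end{document}
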